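\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\begin{frontmatter}

\title{Necessary and sufficient conditions for the variance formula behind the random shift test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the variance of the sample covariance of two independent stationary random fields, on which the variance correction of the random shift test is based. Mrkvi\v cka, Dvo\v r\'ak, Gonz\'alez and Mateu obtained its leading term and its order $1/n$ for non-negative covariance functions of bounded support. For arbitrary continuous covariance functions, we give two second-order conditions which together are necessary and sufficient for the same expansion, with variance $O(1/n)$, to hold for all sampling designs of bounded local density. We also identify the best constant in the lower bound. For isotropic covariance functions decreasing to zero, the conditions say that their product is integrable.

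When the spectral measures have no atom at the origin, we determine up to absolute constants the worst-case variance of the centered sum of products over separated designs of at most $n$ points. If the fields are also Gaussian, the two conditions are equivalent to variance $O(1/n)$ together with asymptotic normality for all separated designs.

For pointwise transformations of Gaussian fields satisfying the conditions, with non-degenerate variance and a regular limiting distribution of the sampling points, the test with known variances is asymptotically exact for shifts comparable to the window. This can fail for the correction by the number of points: even under the original assumptions, its asymptotic level can be arbitrarily close to $\min(1,2^d\alpha)$ in dimension $d$.
\end{abstract}

\begin{keyword}
Independence \sep Irregular design \sep Long-range dependence \sep Random field \sep Random shift \sep Variance correction
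\MSC[2020] 62G10 \sep 62M30 \sep 60G60
\end{keyword}
\end{frontmatter}

\section{Introduction}

This paper is concerned with testing whether two stationary random fields $\Phi$ and $\Psi$ on $\R^d$ are independent, given one realization of each. Random shift tests compare a measure of association with its values after one field has been translated. \citet{LS} kept the translated data inside the window by wrapping it onto a torus. \citet{MDGM} proposed to use only the overlap of the window with its translate, and to compensate for the lost observations by a variance correction.

Their recommended correction rests on their Theorem~1, which concerns the sample covariance $s_n$ at points $x_1,\dots,x_n$. Suppose that the fields are independent, that the covariance functions $C_\Phi,C_\Psi$ are non-negative with bounded support, and that each point has a bounded number of neighbors. Then
\begin{equation}\label{eq:source}
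\var s_n=\frac1{(n-1)^2}\sum_{i,j=1}^nC_\Phi(x_i-x_j)C_\Psi(x_i-x_j)+o(1/n),
\end{equation}
and $n\var s_n$ is eventually bounded away from zero and infinity. The assumptions exclude the exponential and Mat\'ern models, hole effects and long-range dependence. A remark in that paper states that bounded support cannot be removed without further assumptions, and gives $\alpha$-mixing as an example.

Sums of products of autocovariances have a long history in this problem. They go back to \citet{Bartlett} for time series and to \citet{RH} for lattice processes, and they underlie the modified $t$-tests of \citet{CRH} and \citet{Dutilleul}. The closest recent work is that of \citet{Wi}, who prove joint asymptotic normality of the shifted sample covariances and asymptotic exactness of the test. They keep bounded support and assume mixing rates, independently sampled locations, and shifts that stay fixed as the window grows. In related settings, \citet{EVW} prove a central limit theorem on arbitrary finite subsets of $\Z^d$ under a summable dependence measure, and \citet{BMO} give an eigenvalue condition for asymptotic normality of the sample covariance of two Gaussian vectors with a common covariance matrix. A conservative finite-sample shift test for time series is due to \citet{Harris}.

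Here we find all pairs of continuous covariance functions for which \eqref{eq:source} holds, with $\var s_n=O(1/n)$, for every design of bounded local density. Let $\lambda_C(n)$ be the largest value of $m$ times the variance of the mean of $m\le n$ separated observations of a field with covariance function $C$. The answer is that $\lambda_{C_\Phi C_\Psi}(n)$ must be bounded and $\lambda_{C_\Phi}(n)\lambda_{C_\Psi}(n)$ must be $o(n)$. No assumption on sign, range or mixing is involved. Sufficiency is the easy direction, and it extends to designs with unbounded numbers of neighbors, such as Poisson samples. The main work lies in necessity, and in showing that the same conditions govern the normal approximation for Gaussian fields and the correlation between shifted statistics.

Section~\ref{sec:methods} introduces the designs and the tests. It then treats the variance for general fields and the limit distribution for transformed Gaussian fields. Section~\ref{sec:examples} gives examples, among them a design on which the correction by the number of points is liberal. Section~\ref{sec:discussion} discusses the scope of the results. Two lemmas on designs are proved in the appendix.

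\section{Description of methods}\label{sec:methods}

Let $\Phi$ and $\Psi$ be independent, real, measurable, second-order stationary fields on $\R^d$ with continuous covariance functions. We normalize them to have mean zero and variance one. Their spectral measures are denoted by $\mu$ and $\nu$. The product field $\Phi\Psi$ has covariance function
\[
\Gamma=C_\Phi C_\Psi
\]
and spectral measure $\mu*\nu$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable, and $c$ for positive constants that do not depend on the sample size or on the positions of the points.

The \emph{mean} of a function on $\R^d$ is the limit of its averages over growing centered balls. We use Wiener's theorem: if $r(t)=\int e^{i\xi\cdot t}\rho(\dd\xi)$ for a finite complex measure $\rho$, then $r$ has mean $\rho(\{0\})$ and $|r|^2$ has mean $\sum_\xi|\rho(\{\xi\})|^2$.

\subsection{Sampling designs}

A \emph{design} $X$ is a finite list of points, with repetitions allowed, and $|X|$ is its length. A design or an infinite sequence is \emph{separated} if its points are at mutual distance at least one. Let $k(x)$ be the number of points of $X$ at distance less than one from $x$, including $x$. We call $X$ \emph{$K$-admissible} if
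\[
\sum_{x\in X}k(x)^2\le K|X|.
\]
Separated designs are $1$-admissible. Designs with a bounded number of neighbors are $K$-admissible for some $K$. By the ergodic theorem, so is almost every realization of a stationary Poisson process observed in growing cubes.

For a covariance function $C$, put
\[
q_C(X)=\frac1{|X|}\sum_{x,y\in X}C(x-y),\qquad
\lambda_C(n)=\sup\{q_C(X):X\text{ separated},\ 1\le|X|\le n\}.
\]
The function $\lambda_C$ is non-decreasing and lies between $C(0)$ and $nC(0)$. We abbreviate the subscripts $C_\Phi,C_\Psi$ to $\Phi,\Psi$. Our two conditions are
\[
\text{(A)}\quad\sup_n\lambda_\Gamma(n)<\infty,\qquad\qquad
\text{(B)}\quad\lambda_\Phi(n)\lambda_\Psi(n)=o(n).
\]
Lower bounds will involve $\gamma=\inf_Xq_\Gamma(X)$, the infimum being over all non-empty designs.

Let $\bar\Phi_X,\bar\Psi_X$ be the sample means, and set
\[
P(X)=\sum_{x\in X}\Phi(x)\Psi(x),\qquad R(X)=|X|\,\bar\Phi_X\bar\Psi_X,\qquad T(X)=P(X)-R(X),
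\]
all three being zero for the empty design. The sample covariance is $s(X)=T(X)/(|X|-1)$. By independence these variables are centered, and
\begin{equation}\label{eq:norms}
\|P(X)\|^2=|X|\,q_\Gamma(X),\qquad\|R(X)\|^2=q_\Phi(X)q_\Psi(X).
\end{equation}
Thus the leading term in \eqref{eq:source} is $\|P\|^2/(n-1)^2$. For disjoint designs $Y,Z$ with $k$ and $l$ points, the decomposition into within-group and between-group terms reads
\begin{equation}\label{eq:anova}
T(Y\cup Z)-T(Y)-T(Z)=\frac{kl}{k+l}(\bar\Phi_Y-\bar\Phi_Z)(\bar\Psi_Y-\bar\Psi_Z).
\end{equation}
We write $P(X,v)$, $T(X,v)$ and so on when $\Psi$ is replaced by $\Psi(\cdot-v)$. The norms of these variables do not depend on $v$.

\subsection{Random shift strategies}\label{sec:strategies}

Let $W\subset\R^d$ be compact with boundary of Lebesgue measure zero. Let $X_n\subset D_nW$ be $K$-admissible designs with $n$ points, where $D_n>0$, $K$ is fixed, and $n\to\infty$ along some sequence. The field $\Phi$ is observed on $X_n$ and $\Psi$ on $D_nW$. For $u\in\R^d$, define
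\[
X_n(u)=\{x\in X_n:x/D_n-u\in W\},\qquad T_n(u)=T(X_n(u),D_nu),
\]
and $\sigma_n(u)^2=n^{-1}\var T_n(u)$. Let $u_0=0$, and let $u_1,\dots,u_N$ be i.i.d.\ with a fixed density and independent of the fields. The shifts $D_nu_k$ are then comparable to the window, as they are in the simulations of \citet{MDGM}.

Given standardized statistics $S_0,\dots,S_N$, the test rejects if
\[
\#\{k:|S_k|\ge|S_0|\}\le\alpha(N+1),
\]
where $\alpha(N+1)$ is an integer. It is \emph{asymptotically exact} if its rejection probability under independence tends to $\alpha$. Since the null expectation is known to be zero, we do not subtract the average of the replicates. We consider three standardizations, with $S_k=0$ if the expression is undefined.
\begin{itemize}
\item The \emph{exact correction} uses $S_k=T_n(u_k)/(\sqrt n\,\sigma_n(u_k))$.
\item The \emph{count correction} uses $S_k=|X_n(u_k)|^{1/2}s(X_n(u_k),D_nu_k)$. This is the scaling of the method RS$_{count}$ of \citet{MDGM}.
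\item The \emph{local correction} uses $S_k=T_n(u_k)\big/\big(J^{-1}\sum_{j=1}^JT_n(u_{kj})^2\big)^{1/2}$. Here $u_{kj}=u_k+b\,e_{kj}$, the $e_{kj}$ are further independent vectors uniform on the unit ball, and $b>0$ is a bandwidth. This is a variant of their method RS$_{ker}$.
\end{itemize}

\subsection{General random field case}

We begin with the order of the variance on the least favorable design. Put
\[
M(n)=\sup\{\var T(X):X\text{ separated},\ |X|\le n\}.
\]
An atom of $\mu$ or $\nu$ at the origin adds a constant to a covariance function and does not affect $\var T(X)$. Such atoms can therefore be removed before the next theorem is applied.

\begin{theorem}\label{T1}
Suppose that $\mu(\{0\})=\nu(\{0\})=0$. Then for every $n\ge2$,
\begin{equation}\label{eq:worst}
\frac1{3000}\le\frac{M(n)}{n\lambda_\Gamma(n)+\lambda_\Phi(n)\lambda_\Psi(n)}\le2 .
\end{equation}
Consequently, $\var s_n=O(1/n)$ for every separated sequence if and only if {\rm(A)} holds and $\lambda_\Phi(n)\lambda_\Psi(n)=O(n)$.
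\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:norms} and $\|T\|^2\le2\|P\|^2+2\|R\|^2$.

For the lower bound, let $m=\lfloor n/2\rfloor$. We need two facts about a continuous covariance function $C$. First, a design with at most $n$ points splits into at most three parts with at most $m$ points each. Hence $\lambda_C(n)\le3\lambda_C(m)$.

Second, the supremum defining $\lambda_C(j)$ may be restricted to $j/2<|X|\le j$. Indeed, the function $t\mapsto\sum_{x,y\in X}C(x-y-t)$ has non-negative mean. Given $\varepsilon>0$, there is therefore a $t$ such that $X\cup(X+t)$ is separated and $q_C(X\cup(X+t))\ge q_C(X)-\varepsilon$. We repeat this doubling until the size exceeds $j/2$.

We can thus choose separated designs $Y,Z$ of sizes $k,l\in(m/2,m]$ with
\[
q_\Phi(Y)\ge(1-\varepsilon)\lambda_\Phi(n)/3,\qquad q_\Psi(Z)\ge(1-\varepsilon)\lambda_\Psi(n)/3 .
\]
We look for a translation of $Z$ that makes both factors in \eqref{eq:anova} large. Write
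\[
\|\bar\Phi_Y-\bar\Phi_{Z+t}\|^2=(\|\bar\Phi_Y\|^2+\|\bar\Phi_Z\|^2)(1-r_\Phi(t)).
\]
With $e_Y(\xi)=|Y|^{-1}\sum_{x\in Y}e^{i\xi\cdot x}$, the real function $r_\Phi$ is the Fourier transform of
\[
\frac{2\,\overline{e_Y(\xi)}\,e_Z(\xi)}{\|\bar\Phi_Y\|^2+\|\bar\Phi_Z\|^2}\,\mu(\dd\xi).
\]
By the Cauchy--Schwarz inequality, this measure has total variation at most one. It has no atom at the origin, and its atoms at $\xi$ and $-\xi$ have the same modulus. Every atom therefore has modulus at most $1/2$. By Wiener's theorem, $r_\Phi$ has mean zero and $r_\Phi^2$ has mean at most $1/2$.

The same holds for the analogous function $r_\Psi$, so $(1-r_\Phi)(1-r_\Psi)$ has mean at least $1/2$. Choose $t$ such that this product is at least $1/2-\varepsilon$ and $Y\cup(Z+t)$ is separated, and rename $Z+t$ as $Z$. Let $\Theta$ be the right-hand side of \eqref{eq:anova}. Since $kl/(k+l)^2\ge2/9$, for small $\varepsilon$ we get
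\begin{equation}\label{eq:blocks}
\|\Theta\|^2\ge\Big(\frac{kl}{k+l}\Big)^2\frac{q_\Phi(Y)}k\,\frac{q_\Psi(Z)}l\Big(\frac12-\varepsilon\Big)\ge\frac{\lambda_\Phi(n)\lambda_\Psi(n)}{100}.
\end{equation}
By \eqref{eq:anova}, $\|\Theta\|\le3M(n)^{1/2}$, so $\lambda_\Phi(n)\lambda_\Psi(n)\le900M(n)$.

For separated $X$ with $|X|\le n$, it follows that $\|P(X)\|\le\|T(X)\|+\|R(X)\|\le31M(n)^{1/2}$. The second fact above then gives $n\lambda_\Gamma(n)\le2\cdot31^2M(n)$. Adding the two bounds proves \eqref{eq:worst}.

Finally, Lemma~\ref{L2} shows that $\var s_n=O(1/n)$ for every separated sequence if and only if $M(n)=O(n)$.
\end{proof}

The next theorem is our main result. The expansion \eqref{eq:source} requires slightly more than the order $1/n$.

\begin{theorem}\label{T2}
For independent stationary fields with continuous covariance functions, the following statements are equivalent.
\begin{enumerate}
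\item[(i)] For every separated sequence, $\var s_n=O(1/n)$ and \eqref{eq:source} holds.
\item[(ii)] Conditions {\rm(A)} and {\rm(B)} hold.
\item[(iii)] For every $K$, $\var s(X)=O(1/n)$ and \eqref{eq:source} hold uniformly over $K$-admissible designs $X$ with $n$ points.
\end{enumerate}
In that case, uniformly over these designs,
\begin{equation}\label{eq:bounds}
\gamma-o(1)\le n\var s(X)\le2K\sup_m\lambda_\Gamma(m)+o(1).
\end{equation}
No constant larger than $\gamma$ is a valid lower bound for all sequences with a bounded number of neighbors.
\end{theorem}

\begin{proof}
Put $\Delta(X)=\|T(X)\|^2-\|P(X)\|^2$. The expansion \eqref{eq:source} says that $\Delta=o(n)$.

Assume (ii). By \eqref{eq:norms} and Lemma~\ref{L1}(b),
\[
\gamma n\le\|P(X)\|^2\le2Kn\lambda_\Gamma(n),\qquad\|R(X)\|^2\le4K^2\lambda_\Phi(n)\lambda_\Psi(n)=o(n).
\]
Since $|\Delta|\le\|R\|^2+2\|P\|\|R\|$, we obtain (iii) and \eqref{eq:bounds}. Clearly (iii) implies (i).

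Assume (i). Both $\|T\|^2$ and $\|P\|^2$ are $O(n)$ along every separated sequence. By Lemma~\ref{L2} these bounds are uniform, so $M(n)=O(n)$ and (A) holds. Given these bounds, a change of $o(\sqrt n)$ in $T$ and $P$ changes $\Delta$ by $o(n)$. A second application of Lemma~\ref{L2} gives
\begin{equation}\label{eq:delta}
\Delta(X)=o(|X|)\quad\text{uniformly over separated designs.}
\end{equation}
If $A$ and $B$ are the covariance matrices of $\Phi$ and $\Psi$ on $X$, then
\begin{equation}\label{eq:matrix}
\Delta(X)=\|R\|^2-2\E PR=q_\Phi(X)q_\Psi(X)-\frac2{|X|}\one^\top AB\one .
\end{equation}
We derive (B) in three steps.

\emph{Step 1: each of $\lambda_\Phi,\lambda_\Psi$ is $o(n)$.} By symmetry it suffices to treat $\Psi$. Suppose that $\lambda_\Psi(n_j)>\varepsilon n_j$ for some $\varepsilon>0$ and $n_j\to\infty$.

We claim that $\lambda_\Phi$ is then bounded. The functions $\Gamma-\mu(\{0\})C_\Psi$ and $\Gamma-\nu(\{0\})C_\Phi$ are positive semidefinite. Hence
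\[
\mu(\{0\})\lambda_\Psi\le\lambda_\Gamma,\qquad\nu(\{0\})\lambda_\Phi\le\lambda_\Gamma .
\]
The first inequality gives $\mu(\{0\})=0$. If $\nu(\{0\})>0$, the second proves the claim. Otherwise Theorem~\ref{T1} gives $\lambda_\Phi(n_j)\le c/\varepsilon$, and the claim follows by monotonicity.

Choose separated $Y_j$ with $|Y_j|\le n_j$ and $q_\Psi(Y_j)\ge\varepsilon n_j$. Then $|Y_j|\ge\varepsilon n_j\to\infty$. For independent uniform points $x,y$ of $Y_j$, Lemma~\ref{L1}(a) gives
\[
\E\,C_\Psi(x-y)\ge\varepsilon,\qquad\E\,C_\Phi(x-y)^2\le8\lambda_\Phi(n_j)/|Y_j|\to0 .
\]
Fix $m$ and let $X$ consist of $m$ independent uniform points of $Y_j$. As $j\to\infty$, these points are distinct with probability tending to one, and $A$ tends to the identity matrix in probability. When $A$ is the identity, \eqref{eq:matrix} equals $-q_\Psi(X)$. Also $\E q_\Psi(X)\ge\varepsilon m$. By bounded convergence, some separated design with $m$ points has $\Delta\le-\varepsilon m/2$. As $m$ is arbitrary, this contradicts \eqref{eq:delta}.

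\emph{Step 2: $\|R(X)\|^2=o(|X|)$ uniformly over separated designs.} Lemma~\ref{L1}(a,d) gives $\mu(\{\eta\})\le32\lambda_\Phi(n)/n$ for all $\eta$ and $n$, and similarly for $\nu$. By Step~1 neither measure has atoms, so $C_\Phi^2+C_\Psi^2$ has mean zero. To any separated design we can therefore add a distant point whose covariances with all existing points are arbitrarily small, for both fields.

Starting from $X$ with $n$ points, add $n$ such points to obtain $X'$. Its covariance matrices are arbitrarily close to $A\oplus I_n$ and $B\oplus I_n$. Put $a=q_\Phi(X)$ and $b=q_\Psi(X)$. By \eqref{eq:matrix}, up to an error that can be made less than one,
\[
\Delta(X')=\frac{(a+1)(b+1)}4-\frac{\one^\top AB\one+n}n=\frac{\Delta(X)}2-\frac{ab}4+\frac{a+b-3}4 .
\]
Now \eqref{eq:delta} and Step~1 give $ab=o(n)$, uniformly in $X$.

\emph{Step 3.} Take $Y,Z$ as in \eqref{eq:blocks}. Their sizes are of order $n$. Since $P$ is additive, $\Theta=R(Y)+R(Z)-R(Y\cup Z)$. Step~2 gives $\|\Theta\|^2=o(n)$, and \eqref{eq:blocks} gives (B).

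It remains to show that $\gamma$ is optimal. Take a design $X$ with $q_\Gamma(X)\le\gamma+\varepsilon$. As shown in Step~2, $\Gamma^2\le C_\Phi^2$ has mean zero. We can therefore list translates of $X$, at mutual distance at least one, so that the sum of $|\Gamma|$ between the $j$th translate and all earlier ones is at most $2^{-j}$. This sequence has a bounded number of neighbors, and (iii) gives $n\var s_n\to q_\Gamma(X)$.
\end{proof}

\begin{remark}
The implication from {\rm(ii)} to {\rm(iii)} and \eqref{eq:bounds} does not use continuity, so it allows a nugget effect. Under the assumptions of \citet{MDGM}, the functions $\lambda_\Phi,\lambda_\Psi,\lambda_\Gamma$ are all bounded and $\gamma=1$. Their theorem is thus a special case.
\end{remark}

We next express the conditions in terms of familiar features of the covariance functions.

\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] If {\rm(A)} holds, then $\mu*\nu$ has a bounded density. Conversely, {\rm(A)} holds if $\mu*\nu$ has a density $f$ with $\sum_{z\in\Z^d}\sup_{z+[0,1]^d}f<\infty$. In particular, for compactly supported spectral measures, {\rm(A)} is equivalent to $\mu*\nu$ having a bounded density.
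\item[(b)] Let $|C_\Phi(h)|\le\varphi(|h|)$ and $|C_\Psi(h)|\le\psi(|h|)$, where $\varphi,\psi$ are bounded, non-increasing and tend to zero. If $\int_0^\infty\varphi(r)\psi(r)r^{d-1}\dd r<\infty$, then {\rm(A)} and {\rm(B)} hold. If $C_\Phi$ and $C_\Psi$ are themselves non-increasing functions of $|h|$ tending to zero, then
\begin{equation}\label{eq:monotone}
M(n)\asymp n\Big(1+\int_{|h|\le n^{1/d}}\Gamma(h)\,\dd h\Big),\qquad n\ge2,
\end{equation}
with constants depending only on $d$, and {\rm(A)} and {\rm(B)} hold if and only if $\Gamma$ is integrable.
\item[(c)] We have $\gamma=1$ if $\Gamma\ge0$, and always $\gamma\ge(\mu\wedge\nu)(\R^d)^2$. If $\Gamma$ is integrable, then $\gamma>0$ if and only if $\int\Gamma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{L1}(a,d) to $X=\{0,\dots,L-1\}^d$. Every cube of side $2/(dL)$ has $\mu*\nu$-measure at most $32\lambda_\Gamma(L^d)L^{-d}$. Under (A), this implies a bounded density.

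The converse is the classical Plancherel--P\'olya argument. Let $g$ be a multiple of the indicator of a small ball, of radius below $1/2$, with $|\hat g|\ge1$ on $[0,1]^d$. Its translates by the points of a separated design $X$ are orthogonal. Plancherel's identity gives
\[
\int_{z+[0,1]^d}\Big|\sum_{x\in X}e^{i\xi\cdot x}\Big|^2\dd\xi\le\int\Big|\hat g(\xi)\sum_{x\in X}e^{i(z+\xi)\cdot x}\Big|^2\dd\xi=c|X| .
\]
Multiply by $\sup_{z+[0,1]^d}f$ and sum over $z$.

(b) In a separated design, let $r\ge1$ be the distance from a point to its $k$th nearest neighbor. Comparing volumes gives $k\le(2r+1)^d\le(3r)^d$. With $\varphi_k=\varphi(k^{1/d}/3)$ and $\psi_k=\psi(k^{1/d}/3)$ for $k\ge0$, it follows that
\[
\lambda_\Phi(n)\le\sum_{k<n}\varphi_k,\qquad\lambda_\Psi(n)\le\sum_{k<n}\psi_k,\qquad\lambda_\Gamma(n)\le\sum_{k<n}\varphi_k\psi_k .
\]
The integral condition makes the last sum bounded, which is (A). The first two sums are $o(n)$. Chebyshev's inequality for similarly ordered sequences gives
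\begin{equation}\label{eq:cheb}
\sum_{m\le k<n}\varphi_k\sum_{m\le k<n}\psi_k\le n\sum_{m\le k<n}\varphi_k\psi_k .
\end{equation}
Hence $\limsup\lambda_\Phi(n)\lambda_\Psi(n)/n\le\sum_{k\ge m}\varphi_k\psi_k$ for every $m$, which proves (B).

Now let the covariance functions equal their bounds. The spectral measures have no atoms, so Theorem~\ref{T1} applies. The upper bound in \eqref{eq:monotone} follows from \eqref{eq:cheb} with $m=0$ and comparison of the sum with an integral. For the lower bound, take $X=\{0,\dots,L-1\}^d$ with $L=\lfloor n^{1/d}\rfloor$. Monotonicity gives
\[
q_\Gamma(X)\ge2^{-d}\sum_{z\in\{0,\dots,\lfloor L/2\rfloor\}^d}\Gamma(z)\ge4^{-d}\int_{|h|\le n^{1/d}/2}\Gamma\ge8^{-d}\int_{|h|\le n^{1/d}}\Gamma .
\]
Together with $\lambda_\Gamma\ge1$, this proves \eqref{eq:monotone}. It also shows that (A) forces $\Gamma$ to be integrable.

(c) We use the linear programming bound familiar from energy minimization \citep{CK}. If $H\ge0$ pointwise and $\Gamma-H$ is positive semidefinite, then $q_\Gamma(X)\ge q_H(X)\ge H(0)$ for every $X$.

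If $\Gamma\ge0$, take $H=\Gamma$; a single point gives equality. In general, let $C_0$ be the Fourier transform of the symmetric measure $\mu\wedge\nu$. We may take $H=C_0^2$, because
\[
\Gamma-C_0^2=(C_\Phi-C_0)C_\Psi+C_0(C_\Psi-C_0).
\]
If $\Gamma$ is integrable, its spectral density $f$ is continuous and $\int\Gamma=(2\pi)^df(0)\ge0$. When $f(0)>0$, we have $f(\xi)\ge\varepsilon\prod_j(1-|\xi_j|/\varepsilon)_+$ for small $\varepsilon$. The Fourier transform of the right-hand side is a suitable $H$ with $H(0)>0$.

When $\int\Gamma=0$, divide $Q=[0,L\delta]^d$ into $L^d$ equal cubes and let $X$ have one independent uniform point in each. With $y,y'$ independent and uniform on $[0,1]^d$,
\[
\E q_\Gamma(X)=L^{-d}\delta^{-2d}\int_Q\int_Q\Gamma(x-x')\,\dd x\,\dd x'+1-\E\Gamma(\delta(y-y')).
\]
The first term tends to $\delta^{-d}\int\Gamma=0$ as $L\to\infty$. The rest tends to zero as $\delta\to0$, so $\gamma=0$.
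\end{proof}

\begin{remark}
For the Cauchy models $C_\Phi(h)=(1+|h|^2)^{-a/2}$ and $C_\Psi(h)=(1+|h|^2)^{-b/2}$ with $a,b>0$, all conclusions of the original theorem hold exactly when $a+b>d$. Both fields may then have long-range dependence.
\end{remark}

\subsection{Transformed Gaussian case}

Consider centered random vectors with bounded covariance matrices. We call them \emph{asymptotically normal} if, along every subsequence on which these matrices converge, the vectors converge in law to the corresponding centered normal distribution, which may be degenerate. We use the following model.
\begin{itemize}
\item[(G)] $\Phi=F(U)$ and $\Psi=G(V)$, where $U,V$ are independent stationary standard Gaussian fields whose continuous covariance functions satisfy (A) and (B). The functions $F,G$ are any measurable functions with mean zero and variance one under the standard normal law.
\end{itemize}
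The model allows all non-degenerate marginal distributions with finite variance, including lognormal and binary ones.

Part (a) of the next theorem uses the Hermite expansion of \citet{BM} and the following result of \citet{NP} and \citet{PT}; see \citet[Theorems 5.2.7 and 6.2.3]{NPbook}. Consider a vector of multiple Wiener--It\^o integrals of fixed orders at least two, whose covariance matrix converges. If all non-trivial contractions of each symmetric kernel with itself tend to zero in norm, then the vector converges to the corresponding normal law. Our task is to bound the contractions using only (A) and (B).

\begin{theorem}\label{T4}
\begin{enumerate}
\item[(a)] Under {\rm(G)}, the pair $\Phi,\Psi$ satisfies {\rm(A)} and {\rm(B)}. For any $K$-admissible designs $X_n$ with $n$ points, subdesigns $Y_{nk}\subset X_n$ and vectors $v_{nk}$, the vector $n^{-1/2}(T(Y_{nk},v_{nk}))_{k=0}^N$ is asymptotically normal.
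\item[(b)] Let $\Phi,\Psi$ be Gaussian with $\mu(\{0\})=\nu(\{0\})=0$. Then {\rm(A)} and {\rm(B)} hold if and only if, for every separated sequence, $\sqrt n\,s_n$ has bounded variance and is asymptotically normal.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $F=\sum_{p\ge1}a_ph_p$ and $G=\sum_{q\ge1}b_qh_q$ in orthonormal Hermite polynomials. Then $C_\Phi=C_U\sum_pa_p^2C_U^{p-1}$, and the sum is a continuous correlation function. The same holds for $\Psi$, so Lemma~\ref{L1}(a) transfers (A) and (B) to $\Phi,\Psi$.

For $Y\subset X_n$ with $m\ge1$ points, Lemma~\ref{L1}(c) gives
\[
\|R(Y)\|^2\le\min\{m^2,\ cn\lambda_\Phi(m)\lambda_\Psi(m)/m\}.
\]
Thus (B) alone implies
\begin{equation}\label{eq:centering}
\sup_{Y\subset X_n}\|R(Y)\|^2=o(n),
\end{equation}
and we may replace $T$ by $P$.

We have the orthogonal expansion $P(Y,v)=\sum_{p,q\ge1}a_pb_qP^{pq}$, where
\[
P^{pq}=\sum_{x\in Y}h_p(U(x))\,h_q(V(x-v)).
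\]
By Lemma~\ref{L1}(a,c),
\begin{equation}\label{eq:chaos}
\|P^{pq}\|^2=\sum_{x,y\in Y}(C_U^pC_V^q)(x-y)\le cn,
\end{equation}
with $c$ independent of $p,q$. The expansion of $n^{-1/2}P(Y,v)$ can therefore be truncated with an $L^2$ error that is uniformly small. Passing to subsequences, it suffices to check the contraction condition for each $n^{-1/2}P^{pq}$.

Represent $U(x)$ and $V(x-v)$ by unit vectors $e_x$ and $g_x$ in two orthogonal subspaces of a Gaussian Hilbert space. Up to a constant, the kernel of $P^{pq}$ is the symmetrization of $\sum_{x\in Y}e_x^{\otimes p}\otimes g_x^{\otimes q}$. A non-trivial contraction is an average of finitely many tensors. Each non-zero one pairs $i$ factors of type $e$ and $j$ factors of type $g$, where $(i,j)\ne(0,0),(p,q)$. Its squared norm is $\operatorname{tr}(ABAB)$, where $A$ and $B$ are the matrices on $Y$ of
\[
C_U^iC_V^j\qquad\text{and}\qquad C_U^{p-i}C_V^{q-j}.
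\]
By \eqref{eq:chaos},
\[
\operatorname{tr}(ABAB)\le\|A^{1/2}B^{1/2}\|_{\rm op}^2\operatorname{tr}(AB)\le cn\|A^{1/2}B^{1/2}\|_{\rm op}^2 .
\]
It remains to show that this operator norm is $o(\sqrt n)$.

The restriction on $(i,j)$ ensures that one of the two products contains $C_U$ and the other contains $C_V$. By symmetry, suppose the first contains $C_U$. Let $w=A^{1/2}s$ and $z=B^{1/2}t$ for unit vectors $s,t$. For any $k$ separated points of $Y$, let $\epsilon$ be the vector of signs of $w$ at these points, extended by zero. Both assertions of Lemma~\ref{L1}(a) together give
\[
\epsilon^\top w\le(\epsilon^\top A\epsilon)^{1/2}\le8(k\lambda_U(k))^{1/2}.
\]
On a separated subdesign $Y'$, the $k$th largest $|w_x|$ is therefore at most $8(\lambda_U(k)/k)^{1/2}$. The analogous bound holds for $z$. If $|Y'|=m$, the rearrangement inequality and (B) give, for every $\varepsilon>0$,
\[
\sum_{x\in Y'}|w_xz_x|\le64\sum_{k\le m}\frac{(\lambda_U(k)\lambda_V(k))^{1/2}}k\le\varepsilon\sqrt m+c_\varepsilon .
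\]
Summing over the partition of $X_n$ in Lemma~\ref{L1}(b), we obtain
\[
|w^\top z|\le\varepsilon(2Kn)^{1/2}+c_\varepsilon(3Kn)^{1/3}.
\]
This is the required bound.

(b) Sufficiency is part (a). Conversely, bounded variance gives (A) by Theorem~\ref{T1}. To prove (B), define the seminorm $\|S\|_*=\sup\E(S\zeta\zeta')$, where $\zeta$ and $\zeta'$ range over unit-variance elements of the linear spans of $\Phi$ and $\Psi$, respectively. It is at most $\|S\|$.

By the singular value decomposition, $n^{-1/2}T(X)=\sum_j\tau_j\zeta_j\zeta_j'$ with independent standard normal variables $\zeta_j,\zeta_j'$, and $\max_j\tau_j=n^{-1/2}\|T(X)\|_*$. The characteristic function at $1$ equals $\prod_j(1+\tau_j^2)^{-1/2}$. Along a separated sequence, bounded variance and asymptotic normality therefore imply
\[
\sum_j\big(\tau_j^2-\log(1+\tau_j^2)\big)\to0 .
\]
All terms are non-negative, so $\|T\|_*=o(\sqrt n)$. By Lemma~\ref{L2}, this holds uniformly over separated designs.

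The variable $\Theta$ in \eqref{eq:blocks} is the product of a linear form in $\Phi$ and a linear form in $\Psi$. Hence $\|\Theta\|=\|\Theta\|_*$, which is $o(\sqrt n)$ by \eqref{eq:anova}. Now \eqref{eq:blocks} gives (B).
\end{proof}

We return to the tests. The first part of the next theorem does not need the Gaussian model.

\begin{theorem}\label{T5}
Consider the setting of Section~\ref{sec:strategies}.
\begin{enumerate}
\item[(a)] Under {\rm(A)} and {\rm(B)},
\[
\sup_{u'\in\R^d}\int_{\R^d}\big|n^{-1}\cov(T_n(u'),T_n(u))\big|^2\,\dd u\to0 .
\]
\item[(b)] Assume {\rm(G)} and $\gamma>0$. Suppose that the empirical distribution of $X_n/D_n$ converges weakly to a measure $\omega$, with $\omega(\partial W)=0$ and $\omega(\operatorname{int}W+u_1)>0$ almost surely. With the exact correction, $S_0,\dots,S_N$ converge in law to independent standard normal variables, independent of the shifts. The test is asymptotically exact.
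\item[(c)] Under the assumptions of {\rm(b)}, the test with the local correction satisfies, for every $J\ge1$,
\[
\lim_{b\to0}\limsup_{n\to\infty}|\mathbb P(\text{rejection})-\alpha|=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The design $X_n(u)$ is empty unless $u$ lies in a fixed cube $Q_0\supset W-W$. By \eqref{eq:centering} and Lemma~\ref{L1}(c), we may replace $T$ by $P$.

First fix $Y,Y'\subset X_n$ and $v'\in\R^d$, and put $Z_Y(\eta)=\sum_{x\in Y}e^{i\eta\cdot x}\Phi(x)$. Then
\[
r(u):=\cov\big(P(Y',v'),P(Y,D_nu)\big)=\int e^{-iD_n\eta\cdot u}\rho(\dd\eta),
\]
where $\rho(\dd\eta)=e^{i\eta\cdot v'}\,\E\big[Z_Y(\eta)\overline{Z_{Y'}(\eta)}\big]\,\nu(\dd\eta)$. Since $\int\|Z_Y\|^2\dd\nu=\|P(Y)\|^2\le cn$, we have $|\rho|(\R^d)\le cn$.

Lemma~\ref{L1}(c) gives $\|Z_Y(\eta)\|^2\le cn\lambda_\Phi(n)$ for every $\eta$, and likewise for $Y'$. Since $X_n\subset D_nW$, Lemma~\ref{L1}(c,d) gives $\nu(Q)\le c\lambda_\Psi(n)/n$ for every cube $Q$ whose side is a sufficiently small fixed multiple of $1/D_n$. Such cubes thus satisfy $|\rho|(Q)\le c\lambda_\Phi(n)\lambda_\Psi(n)$. Summing over a grid of them yields
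\begin{align}
\int|r(u)|^2e^{-|u|^2/2}\dd u
&\le c\iint e^{-D_n^2|\eta-\eta'|^2/2}\,|\rho|(\dd\eta)\,|\rho|(\dd\eta')\notag\\
&\le cn\lambda_\Phi(n)\lambda_\Psi(n).\label{eq:decor}
\end{align}

We now let the subdesign vary with $u$. Divide $Q_0$ into finitely many cubes of diameter at most $\delta$, and let $u^\circ$ be the center of the cube containing $u$. If $x\in X_n(u)\triangle X_n(u^\circ)$, then $x/D_n-u$ is within distance $\delta$ of $\partial W$. Writing $\beta(\delta)$ for the volume of this neighborhood of $\partial W$, we get
\[
\int_{Q_0}|X_n(u)\triangle X_n(u^\circ)|\,\dd u\le n\beta(\delta).
\]
By Lemma~\ref{L1}(c), for any $Y_1,Y_2\subset X_n$,
\begin{equation}\label{eq:symdiff}
\|P(Y_1,v)-P(Y_2,v)\|^2\le c\,(n|Y_1\triangle Y_2|)^{1/2}.
\end{equation}
Apply \eqref{eq:decor} on each small cube with $Y=X_n(u^\circ)$, and bound the error using \eqref{eq:symdiff} and the Cauchy--Schwarz inequality. Uniformly in $u'$, the integral in (a) is at most
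\[
c_\delta\,\lambda_\Phi(n)\lambda_\Psi(n)/n+c\,\beta(\delta)^{1/2}+o(1).
\]
Let $n\to\infty$ and then $\delta\to0$.

(b) Suppose that one random shift has a conditional density given another. By (a), the conditional covariance of the corresponding statistics, divided by $n$, tends to zero in probability. This applies to every pair among $u_0,\dots,u_N$. Every subsequence thus has a further subsequence along which all these convergences are almost sure. By \eqref{eq:centering}, the definition of $\gamma$ and the portmanteau theorem,
\begin{equation}\label{eq:nondeg}
\liminf_n\sigma_n(u_k)^2\ge\gamma\,\omega(\operatorname{int}W+u_k)>0\quad\text{almost surely.}
\end{equation}
Apply Theorem~\ref{T4}(a) conditionally on the shifts, and then dominated convergence. The limit is exchangeable and has no ties, so the rejection probability tends to $\alpha$.

(c) Let $g(\sigma)$ be the rejection probability when the statistics at the shifts $u_k,u_{kj}$ are replaced by independent centered normal variables with standard deviations $\sigma=(\sigma_k,\sigma_{kj})$. The function $g$ is continuous where all coordinates are positive. It equals $\alpha$ when $\sigma_{kj}=\sigma_k$ for all $k,j$, because the $S_k$ are then i.i.d.\ Student variables.

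For fixed $b$, the argument of (b) applies to this enlarged family of shifts. Hence, for every $\delta>0$, on the event that all $\sigma_n(u_k),\sigma_n(u_{kj})$ are at least $\delta$, the conditional rejection probability differs from the value of $g$ at these standard deviations by a term tending to zero in probability. The standard deviations are uniformly bounded. By \eqref{eq:centering}, \eqref{eq:symdiff} and the portmanteau theorem,
\[
\limsup_n|\sigma_n(u_{kj})-\sigma_n(u_k)|\le c\,\omega\{x:\operatorname{dist}(x-u_k,\partial W)\le b\}^{1/4}.
\]
As $b\to0$, the measure on the right decreases to $\omega(\partial W+u_k)$. This vanishes by assumption for $k=0$, and almost surely by Fubini's theorem for $k\ge1$. The claim follows from \eqref{eq:nondeg} and the uniform continuity of $g$ on compact sets of positive vectors.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Anisotropic fields}

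Condition (B) does not follow from (A), even for non-negative covariance functions. In the plane, let $\Phi$ depend only on the first coordinate and $\Psi$ only on the second, each with correlation function $(1-|t|)_+$. Then $\Gamma$ is non-negative with bounded support, but $\lambda_\Phi(n)=\lambda_\Psi(n)=n$.

On a square grid parallel to the axes, the sample covariance is identically zero. On the other hand, Theorem~\ref{T1} gives $M(n)\asymp n^2$. By Lemma~\ref{L2}, there is a separated sequence along which $\var s_n$ does not tend to zero. The leading term of \eqref{eq:source} has order $1/n$ in both cases.

\subsection{Random waves}

Let $d\ge2$ and let $\Phi,\Psi$ be Gaussian, with $\mu,\nu$ uniform on centered spheres of different positive radii $k_1,k_2$. We claim that
\begin{equation}\label{eq:waves}
\lambda_\Phi(n)\asymp\lambda_\Psi(n)\asymp n^{2/(d+1)} .
\end{equation}
The restriction theorem of \citet{Tomas} and \citet{Stein} states that $\int|\hat g|^2\dd\mu\le c\|g\|_{L^p}^2$ for $p=2(d+1)/(d+3)$. Apply it to the indicator of a union of small equal balls centered at a separated design $X$. The Fourier transform of a sufficiently small ball does not vanish on the sphere, so $|X|q_\Phi(X)\le c|X|^{2/p}$. This is the upper bound.

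The lower bound is Knapp's example. Take $X=\{0,\dots,L^2-1\}\times\{0,\dots,L-1\}^{d-1}$, so that $n=L^{d+1}$. Apply Lemma~\ref{L1}(a,d) to the spherical cap around $(k_1,0,\dots,0)$ whose radius is a small multiple of $1/L$. This gives $cL^{1-d}\le32\lambda_\Phi(n)/n$, which proves \eqref{eq:waves}.

The cosine $t$ of the angle between two independent uniform directions has density proportional to $(1-t^2)^{(d-3)/2}$. Hence $\mu*\nu$ has density proportional to
\[
|\xi|^{2-d}(1-t^2)^{(d-3)/2},\qquad t=\frac{|\xi|^2-k_1^2-k_2^2}{2k_1k_2},
\]
on the annulus $|k_1-k_2|<|\xi|<k_1+k_2$. By Theorem~\ref{T3}(a), condition (A) holds exactly when $d\ge3$. Theorems~\ref{T1}, \ref{T2} and \ref{T4} now give three regimes.
\begin{itemize}
\item For $d=2$, $n\var s_n$ is unbounded along some separated sequence.
\item For $d=3$, $\var s_n=O(1/n)$ along every separated sequence, but the expansion \eqref{eq:source} and asymptotic normality each fail along some separated sequence.
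\item For $d\ge4$, the bound, the expansion and asymptotic normality hold for all $K$-admissible designs. Here $\Gamma$ oscillates with amplitude of order $|h|^{1-d}$ and is not integrable.
\end{itemize}

\subsection{Liberality of the count correction}

In the setting of Theorem~\ref{T5}(b), suppose that $W$ is a convex body, $X_n=\Z^d\cap D_nW$ and $\sum_z|\Gamma(z)|<\infty$. Then $q_\Gamma(X_n(u_k))\to\sum_z\Gamma(z)\ge\gamma$ for every $k$, by dominated convergence. The count correction is asymptotically a common multiple of the exact correction, and the test is asymptotically exact.

On other designs, the constant in the order $1/n$ may depend on the shift. Let both fields be Gaussian with a continuous non-negative correlation function vanishing for $|h|\ge1$. Take $W=[0,1]^d$ and the design $\Z^d\cap DW$, with every point in $[0,\varepsilon D]^d$ repeated $\kappa=\lceil\varepsilon^{-3d/4}\rceil$ times. By continuity, the repetitions could be replaced by very close distinct points. For fixed $\varepsilon$ the number of neighbors is bounded, so the assumptions of \citet{MDGM} hold.

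Let $u_1,\dots,u_N$ be uniform on the centered ball of radius $a<1$. Write $m(u)$ and $m_\varepsilon(u)$ for the volumes of $W\cap(W+u)$ and $[0,\varepsilon]^d\cap(W+u)$. By Theorem~\ref{T5}(b), as $D\to\infty$ the count-corrected statistics converge to $\tau(u_k)\zeta_k$, where the $\zeta_k$ are independent standard normal variables and
\[
\tau(u)^2=\frac{m(u)+(\kappa^2-1)m_\varepsilon(u)}{m(u)+(\kappa-1)m_\varepsilon(u)} .
\]
As $\varepsilon\to0$, we have $\kappa\varepsilon^d\to0$ and $\kappa^2\varepsilon^d\to\infty$. Hence, for almost every $u$ in the ball, $\tau(u)^2/\tau(0)^2$ tends to $1/m(u)$ if all coordinates of $u$ are negative, and to zero otherwise.

Now let $a\to0$, so that $m(u)\to1$. Only the shifts in the negative orthant compete with the observed statistic, and the limiting rejection probability tends to
\[
\E\min\Big\{1,\frac{\alpha(N+1)}{1+N_-}\Big\},\qquad N_-\sim\operatorname{Binomial}(N,2^{-d}).
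\]
As $N\to\infty$, this tends to $\min(1,2^d\alpha)$. In the plane, a test of nominal level $0.05$ can thus have asymptotic level arbitrarily close to $0.20$. There is no conflict with \citet{Wi}, whose fixed shifts discard a vanishing fraction of the points.

\section{Discussion}\label{sec:discussion}

For continuous covariance functions, conditions (A) and (B) describe exactly when the variance formula of \citet{MDGM} holds, with variance $O(1/n)$, for all designs of bounded local density. The first condition controls the product field. The second excludes designs on which the product of the two sample means contributes at the leading order. For Gaussian fields without a spectral atom at the origin, the same conditions decide whether the normal approximation holds at that rate.

For the test, the order $1/n$ is not sufficient on its own, because the constant must also be the same in all overlap windows. Under the assumptions of Theorem~\ref{T5}(b), the local correction removes this requirement.

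Several limitations remain. Necessity refers to all separated designs, and a particular design may behave well when (A) or (B) fails. The variance results and Theorem~\ref{T5}(a) need only second moments, but our distributional results are restricted to the model (G). They therefore do not contain the theorem of \citet{Wi} for mixing fields. Finally, Theorem~\ref{T5}(c) is an iterated limit and gives no rule for choosing the bandwidth in a finite sample.

\appendix
\section{Auxiliary results for sampling designs}

\begin{lemma}\label{L1}
Let $Z$ be a centered real stationary field with covariance function $C$. Let $X$ be a design with $n$ points, and let $w_x$ be complex numbers with $|w_x|\le1$.
\begin{enumerate}
\item[(a)] If $X$ is separated, then $\|\sum_{x\in X}w_xZ(x)\|^2\le8n\lambda_C(n)$. Moreover, $\lambda_{CC'}\le8\lambda_C$ for every continuous correlation function $C'$.
\item[(b)] If $X$ is $K$-admissible, it has a partition into at most $(3Kn)^{1/3}$ separated designs $X^j$ with $\sum_j|X^j|^{1/2}\le(2Kn)^{1/2}$. In particular, $q_C(X)\le2K\lambda_C(n)$.
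\item[(c)] If $X$ is $K$-admissible and $Y\subset X$ has $m\ge1$ points, then
\[
\Big\|\sum_{x\in Y}w_xZ(x)\Big\|^2\le48\lambda_C(m)(Knm)^{1/2}.
\]
\item[(d)] Let $C$ have spectral measure $\rho$. If $Q$ is a Borel set and $|(\xi-\eta)\cdot x|\le1$ for all $\xi\in Q$ and $x\in X$, then
\[
\rho(Q)\le4n^{-2}\Big\|\sum_{x\in X}e^{-i\eta\cdot x}Z(x)\Big\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A real weight vector is a convex combination of sign vectors, and each sign vector is a difference of two indicators. For real weights, the norm is thus at most $2(n\lambda_C(n))^{1/2}$. Adding the squared norms of the real and imaginary parts gives the first claim. If $C'$ has spectral measure $\rho'$, the second follows from
\[
n\,q_{CC'}(X)=\int\Big\|\sum_{x\in X}e^{i\xi\cdot x}Z(x)\Big\|^2\rho'(\dd\xi).
\]

(b) Give each point in turn the smallest positive integer label not used by an earlier point at distance less than one. The label of $x$ is at most $k(x)$. The classes $X^j$ are separated, and
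\begin{equation}\label{eq:layers}
\sum_jj^2|X^j|\le Kn .
\end{equation}
Every label up to the largest one, $j_{\max}$, occurs. Hence $j_{\max}^3/3\le Kn$. The Cauchy--Schwarz inequality and $\sum j^{-2}<2$ give the bound on $\sum_j|X^j|^{1/2}$. The triangle inequality then gives the bound on $q_C(X)$.

(c) Let $i=\lceil(Kn/m)^{1/2}\rceil$. Splitting the sum at $j=i$ and using \eqref{eq:layers}, we get
\[
\sum_j|Y\cap X^j|^{1/2}\le(im)^{1/2}+(Kn/i)^{1/2}\le(1+\sqrt2)(Knm)^{1/4}.
\]
Apply (a) to each $Y\cap X^j$ and use the triangle inequality.

(d) The squared norm equals $\int|\sum_xe^{i(\xi-\eta)\cdot x}|^2\rho(\dd\xi)$. On $Q$, the real part of the sum is at least $n\cos1>n/2$.
\end{proof}

The next lemma is a standard gliding hump construction. It turns finite designs that violate a uniform bound at scale $\sqrt n$ into a single sequence that violates the bound.

\begin{lemma}\label{L2}
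Let $X_j$ be separated designs with $|X_j|\to\infty$. There are a separated sequence, indices $j_r\to\infty$, integers $n_r\sim|X_{j_r}|$ and translates $X_r'$ of $X_{j_r}$ such that the design $Y_r$ formed by the first $n_r$ points satisfies
\[
\|T(Y_r)-T(X_r')\|+\|P(Y_r)-P(X_r')\|=o(\sqrt{n_r}).
\]
\end{lemma}

\begin{proof}
Start with $n_0=0$. Given the first $n_{r-1}$ points, choose $j_r\ge r$ with $|X_{j_r}|\ge r(n_{r-1}+1)^2$. Append a translate $X_r'$ of $X_{j_r}$ at distance at least one from the existing points. Sample means have norm at most one, so \eqref{eq:anova} gives
\[
\|T(Y_r)-T(X_r')\|\le\|T(Y_{r-1})\|+4n_{r-1}\le6n_{r-1}.
\]
Also $\|P(Y_r)-P(X_r')\|\le n_{r-1}$. Since $n_{r-1}\le(n_r/r)^{1/2}$, the claim follows.
\end{proof}

\end{document}
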